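# Calibrating $\ell_1$-regularized logistic regression without unknown constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing-based calibration gives finite sample guarantees for $\ell_1$-regularized logistic regression. However, it must be supplied with a constant that depends on the unknown regression vector, and its theory does not control false positives. We remove both limitations. Our scheme surrounds the tuning parameter path with confidence boxes computed from the data and compares these boxes. It satisfies an $\ell_\infty$-oracle inequality on every bounded design. Under the irrepresentability condition, it attains the oracle error bound up to a small factor, selects no irrelevant feature, and recovers the support exactly under a weaker signal condition than before. A matching lower bound shows that no estimator has a better dependence on the inverse Hessian or on the irrepresentability margin.

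## 1. Introduction

Classification studies in genomics and other fields often record more predictors than samples, and their aim is a short list of relevant predictors. The $\ell_1$-penalized logistic likelihood produces one such list for each value of its tuning parameter. Suitable values give accurate lists [2, 17], but these values depend on the unknown model.

Li and Lederer [14] calibrate the tuning parameter by tests along the path, building on adaptive validation [6] and Lepski's method [13]; see also [11] for graphical models. Their main result, Theorem 2 in [14], requires the user to supply a constant $C\ge C^*$. With probability $1-\delta$, the $\ell_\infty$-error is then at most $3C\lambda^*_\delta$, where $\lambda^*_\delta$ is an oracle tuning parameter. If all non-zero coefficients exceed $6C\lambda^*_\delta$ in absolute value, the selected set also contains the support. The theorem does not bound the false positives. Moreover, $C^*$ is a multiple of a norm of the inverse Hessian on the true support, evaluated at the true parameter. Li and Lederer use the heuristic value $C=6$ and leave the choice of $C$ open.

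Other approaches do not settle this question. In linear models, such constants can be bounded from the design under further conditions, typically involving a known bound on the sparsity [6, 8, 10]. Lederer and Vogt [12] and Chetverikov and Sørensen [5] estimate the size of the score and penalize at a multiple of it. The $\ell_\infty$-bound in [12] needs a restricted eigenvalue condition on a cone, and a threshold derived from it contains the unknown eigenvalue. Non-convex penalties [15] rest on restricted strong convexity, and the recent optimal $\ell_\infty$-bounds of [4] concern linear models with independent design entries.

In this paper, we construct a scheme that needs no such constant. Under the hypotheses of [14], and for any chosen $\delta\le1/5$, its error is at most $5C^*\lambda^*_\delta$ with probability $1-\delta$. On the same event, it has no false positives and finds every coefficient larger than $2.2C^*\lambda^*_\delta$. For $\delta\le10^{-4}$, the two factors drop to $3$ and $1.3$. We also prove that the rate is minimax optimal. In contrast to [14], our scheme takes $\delta$ as an input, and we show that this cannot be avoided when $C^*$ is unknown.

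Section 2 presents the scheme and its guarantees, Section 3 the lower bounds, and Section 4 a discussion. All proofs are in the Appendix.

*Notation.* We write $[p]=\{1,\dots,p\}$. For $T\subset[p]$, the vectors in $\mathbb R^p$ supported in $T$ form the space $\mathbb R^T$. Sets in subscripts denote subvectors and submatrices. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row, and $\Omega_{\min},\Omega_{\max}$ are the extreme eigenvalues. A box is a product of compact intervals, called its sides, and $\operatorname{dist}$ is the $\ell_\infty$-distance. Finally, $\|v\|_X=\|Xv\|_2/\sqrt n$ and $\mu(t)=e^t/(1+e^t)$.

## 2. Methodology

### 2.1. Model and assumptions

The design $X\in\mathbb R^{n\times p}$ is fixed, with rows $x_i$ and columns $x^j$. We assume $|X_{ij}|\le1$, which the normalization in [14] implies. The responses $y_i\in\{0,1\}$ are independent with $\Pr(y_i=1)=\mu(x_i^\top\beta^*)$. The estimators are
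$$
\hat\beta_\lambda\in\arg\min_{b}\{L(b)+\lambda\|b\|_1\},\qquad L(b)=\frac1n\sum_{i=1}^n\big(\log(1+e^{x_i^\top b})-y_ix_i^\top b\big).
$$
We write $H(b)=\nabla^2L(b)$ and $H=H(\beta^*)$.

Let $\varepsilon_i=y_i-\mu(x_i^\top\beta^*)$ and $\nu=\|X^\top\varepsilon\|_\infty/n$, and let $q_\delta$ be the smallest number with $\Pr(\nu\le q_\delta)\ge1-\delta$. The only input of our scheme is a *noise level* $\tau>0$, and the guarantees hold on the event
$$\mathcal T=\{\nu\le\tau\}.$$
The arguments are deterministic on this event, so $\tau$ may depend on the data. By Hoeffding's inequality, the explicit level
$$\tau_\delta=\sqrt{\log(2p/\delta)/(2n)}\tag{1}$$
gives $\Pr(\mathcal T)\ge1-\delta$. Section 2.4 provides a level comparable to $q_\delta$.

Let $S$ be any non-empty set containing $\operatorname{supp}(\beta^*)$; in [14], it is the support itself. Put $s=|S|$ and $c_{\max}=\Omega_{\max}(X_S^\top X_S/n)$.

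**Assumption 1 (Minimal eigenvalue).** $c_{\min}=\Omega_{\min}(H_{SS})>0$.

**Assumption 2 (Irrepresentability).** $\gamma=1-\|H_{S^cS}H_{SS}^{-1}\|_\infty>0$, with $\gamma=1$ if $S=[p]$.

The matrix in Assumption 2 is oriented as in [17] and in the proofs of [14]. The assumptions do not imply a restricted eigenvalue condition on a cone $\|v_{S^c}\|_1\le c\|v_S\|_1$ with fixed $c>1$. For example, if $S=\{1\}$, $x^2=(1-\gamma)x^1$ and $\gamma\le 1-1/c$, this cone contains a non-zero null vector of $X$.

The oracle quantities are
$$m=\|H_{SS}^{-1}\|_\infty,\qquad C^*=1.5\,m,\qquad \lambda^*=\frac{4(2-\gamma)}{\gamma}\,\tau .$$
Here $C^*$ is the smallest constant permitted in [14], where it is written $1.5a/c_{\min}$. The oracle parameter $\lambda^*_\delta$ of [14] is $\lambda^*$ at $\tau=q_\delta$, rounded up to the grid used there.

**Assumption 3 (Sample size).** $\displaystyle\lambda^*\le\frac{\gamma c_{\min}^2}{10(2-\gamma)sc_{\max}}$.

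In [14], this bound is imposed with $100$ in place of $10$, and on every tuning parameter of the grid.

### 2.2. Computable $\ell_\infty$-bounds

We separate the error into a bias and a random fluctuation by means of the noiseless path
$$\beta^\circ_\lambda\in\arg\min_b\{L^\circ(b)+\lambda\|b\|_1\},\qquad L^\circ=\mathbb EL .$$
The fluctuation $\hat\beta_\lambda-\beta^\circ_\lambda$ can be bounded from the data. Inverting the Hessian on the active set is not enough for this purpose, because subsets of $S$ need not inherit Assumption 2. We therefore enlarge the active set first.

Fix $\lambda>0$ and put
$$\omega=1.1\tau,\qquad \hat H=H(\hat\beta_\lambda),\qquad G(b)=\nabla L(\hat\beta_\lambda)+\hat H(b-\hat\beta_\lambda).$$
For $T\supset\operatorname{supp}(\hat\beta_\lambda)$ with $\hat H_{TT}$ invertible, define
$$P_T=\{b\in\mathbb R^T:\|G_T(b)\|_\infty\le\lambda+\omega\},\qquad \phi_j(T)=\max_{b\in P_T}|G_j(b)|\quad(j\notin T).$$
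The KKT conditions give $\|G(\hat\beta_\lambda)\|_\infty\le\lambda$, so $\hat\beta_\lambda\in P_T$.

**Definition 1 (Certified tuning parameters and boxes).** Start with $T=\operatorname{supp}(\hat\beta_\lambda)$. As long as $\hat H_{TT}$ is invertible and $\phi_j(T)\ge\lambda-\omega$ for some $j\notin T$, add to $T$ an index that maximizes $\phi_j(T)$. Call $\lambda$ *certified* if, for the final set $T$, the matrix $\hat H_{TT}$ is invertible and
$$\frac{|T|\,\Omega_{\max}(X_T^\top X_T/n)}{\Omega_{\min}(\hat H_{TT})^2}\,(2\lambda+\omega)^2\le2\tau.\tag{2}$$
In that case, let $B_\lambda$ be the smallest box containing $P_T$, and let $r_\lambda=\max_{b\in B_\lambda}\|b-\hat\beta_\lambda\|_\infty$. For $T=\emptyset$, we set $P_T=\{0\}$ and regard invertibility and (2) as satisfied.

All these objects have closed forms. Let $c\in\mathbb R^T$ solve the linear system $G_T(c)=0$. Then
$$\phi_j(T)=|G_j(c)|+(\lambda+\omega)\|\hat H_{TT}^{-1}\hat H_{Tj}\|_1 .$$
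For $j\in T$, the $j$th side of $B_\lambda$ has center $c_j$, and its half-length is $\lambda+\omega$ times the $\ell_1$-norm of row $j$ of $\hat H_{TT}^{-1}$. The other sides equal $\{0\}$.

**Theorem 1 (Validity and size of the boxes).** On the event $\mathcal T$, the following holds.

(a) *Validity.* Without Assumptions 1–3, for every certified $\lambda$, the vector $\beta^\circ_\lambda$ is unique, lies in $B_\lambda$, and satisfies $\|\beta^\circ_\lambda-\hat\beta_\lambda\|_X\le\sqrt{2\tau}$.

(b) *Size.* Under Assumptions 1–3, every $\lambda\in[0.575\lambda^*,0.65\lambda^*]$ is certified, $B_\lambda\subset\mathbb R^S$, and $\|b-\beta^*\|_\infty\le0.8\,C^*\lambda^*$ for all $b\in B_\lambda$.

Part (b) builds on Tropp's observation [21] that Assumption 2 keeps greedy selection inside $S$. We apply this observation to the least favorable point of $P_T$. The enlargement then stays inside $S$, and when it stops, the size of $P_T$ is controlled by the unknown constant $m$.

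### 2.3. Box-based calibration

Let $\Lambda=\{2\tau\cdot1.1^k:k=0,\dots,N\}$, where $N$ is the first index with $2\tau\cdot 1.1^N\ge1+2\tau$. Let $\hat\Lambda$ be the set of certified elements of $\Lambda$. The largest grid point is certified with $T=\emptyset$, because $\|\nabla L(0)\|_\infty\le1/2$. Hence $\hat\Lambda$ is never empty.

**Definition 2 (Box-based calibration).** Select
$$\hat\lambda\in\arg\min_{\lambda\in\hat\Lambda}J(\lambda),\qquad J(\lambda)=\max\Big\{r_\lambda,\ \max_{\lambda'\in\hat\Lambda,\ \lambda'\le\lambda}\operatorname{dist}(\hat\beta_\lambda,B_{\lambda'})\Big\}.$$
Call $\lambda\in\hat\Lambda$ *accepted* if $\|\hat\beta_\lambda-\hat\beta_{\lambda'}\|_X\le3\sqrt\tau$ for all $\lambda'\in\hat\Lambda$ with $\lambda'\le\lambda$, and set
$$\hat S=\{j:\text{ the $j$th side of $B_\lambda$ excludes $0$ for some accepted $\lambda$}\}.$$

The criterion $J$ follows the principle of Goldenshluger and Lepski [9]: its first term bounds the fluctuation, and its second term detects bias. The acceptance test discards tuning parameters so large that the curvature of the link could bring irrelevant features into the noiseless path.

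The following theorem is our main result.

**Theorem 2 (Guarantees for the box-based calibration).** On the event $\mathcal T$, the following holds.

(a) *Oracle inequality.* Without Assumptions 1–3,
$$\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le3\min_{\lambda\in\hat\Lambda}\{r_\lambda+D_\lambda\},\qquad D_\lambda=\max_{\lambda'\in\hat\Lambda,\ \lambda'\le\lambda}\|\beta^\circ_{\lambda'}-\beta^*\|_\infty .$$

(b) *$\ell_\infty$-bound.* Under Assumptions 1–3,
$$\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le1.9\,C^*\lambda^*.$$

(c) *Support recovery.* Under Assumptions 1–3,
$$\{j:|\beta^*_j|>0.8\,C^*\lambda^*\}\subset\hat S\subset S .$$

None of $m,\gamma,s,c_{\min},c_{\max}$ enters the scheme. With $\tau=\tau_\delta$, it requires $O(\log n)$ penalized fits and polynomially many further arithmetic operations.

For $S=\operatorname{supp}(\beta^*)$, part (c) excludes false positives however weak the signals are, and it gives $\hat S=S$ once all of them exceed $0.8C^*\lambda^*$. Parts (b) and (c) also hold for all admissible sets $S$ simultaneously. They therefore apply when the support violates Assumption 2 but some larger set satisfies the assumptions.

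### 2.4. The noise level

The level (1) can be much larger than $q_\delta$ when the predictors are correlated or the responses have small variances. For a direct comparison with [14], we use a second level. For $b\in\mathbb R^p$, define the superquantile [19]
$$\bar q_\delta(b)=\inf_{t\in\mathbb R}\Big\{t+\frac1\delta\,\mathbb E\big(\|X^\top\varepsilon^b\|_\infty/n-t\big)_+\Big\},$$
where the $\varepsilon^b_i$ are independent centered Bernoulli variables with parameters $\mu(x_i^\top b)$. This is a known function of $X$, $b$ and $\delta$. Given a pilot value $\lambda_0$, set
$$\hat\tau=1.004\,\bar q_\delta(\hat\beta_{\lambda_0}).$$
We require
$$\frac{4(2-\gamma)}\gamma q_\delta\le\lambda_0\le\frac{\gamma c_{\min}^2}{100(2-\gamma)sc_{\max}}.\tag{3}$$
Under the hypotheses of [14], the largest point of the grid used there satisfies (3).

**Proposition 1 (Data-driven noise level).** Let $S=\operatorname{supp}(\beta^*)$ and $\delta\le1/5$, and suppose that Assumptions 1 and 2 and condition (3) hold. On the event $\{\nu\le q_\delta\}$, we have $0<q_\delta\le\hat\tau\le2.63\,q_\delta$. If $\delta\le10^{-4}$, the factor $2.63$ can be replaced by $1.575$.

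On this event, $\mathcal T$ holds for $\tau=\hat\tau$, and (3) implies Assumption 3. Also, $\lambda^*/\lambda^*_\delta$ is at most $2.63$ or $1.575$, respectively. Theorem 2 thus gives the following result.

**Corollary 1.** Under the hypotheses of Proposition 1, the scheme with $\tau=\hat\tau$ satisfies, with probability at least $1-\delta$,
$$\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le5\,C^*\lambda^*_\delta,\qquad\{j:|\beta_j^*|>2.2\,C^*\lambda^*_\delta\}\subset\hat S\subset\operatorname{supp}(\beta^*).$$
If $\delta\le10^{-4}$, the factors $5$ and $2.2$ can be replaced by $3$ and $1.3$.

## 3. Lower bounds

Take $\tau=\sqrt{\log(p)/n}$, which is (1) with $\delta=2/p$. For a given design, let $\mathcal B(M,g)$ be the set of vectors $\beta^*$ that satisfy Assumptions 1–3 with $S=\operatorname{supp}(\beta^*)$, $m\le M$ and $\gamma\ge g$. On all these classes at once, Theorem 2 gives the error bound $23M\tau/g$ and the selection threshold $10M\tau/g$, with probability at least $1-2/p$. The next theorem shows that the full factor $M/g$ is unavoidable, even for estimators outside the $\ell_1$-path.

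**Theorem 3 (Minimax optimality).** Let $M\ge128$ and $0<g\le1/4$. There is $n_0=n_0(M,g)$ such that, for all $p\ge n_0$ and $n\ge n_0(\log p)^3$, some design with $|X_{ij}|\le1$ has the following property. With
$$\rho=\frac{M}{2048\,g}\sqrt{\frac{\log p}n},$$
every estimator $\check\beta$ and every selector $\check S$ satisfy
$$\sup_{\beta^*\in\mathcal B(M,g)}\Pr\big(\|\check\beta-\beta^*\|_\infty\ge\rho\big)\ge\frac13,\qquad\inf_{\beta^*\in\mathcal B(M,g)}\Pr\big(\{j:|\beta_j^*|>\rho\}\subset\check S\subset S\big)\le\frac23 .$$

The scheme of [14] uses $C$ but not $\delta$, and ours uses $\delta$ but not $C$. No method can dispense with both. A similar obstruction is known for sub-Gaussian mean estimation [7].

**Proposition 2 (The confidence level is needed).** For every $A\ge1$, there are $\delta_0\in(0,1/2)$, a design, and two regression vectors with the following properties. Both vectors satisfy Assumptions 1–3 with $S=\operatorname{supp}(\beta^*)$ and $\tau=\tau_{\delta_0}$. No single estimator $\check\beta$ satisfies
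$$\Pr\big(\|\check\beta-\beta^*\|_\infty\le A\,C^*\lambda^*\big)\ge1-\delta,\qquad\text{with $\lambda^*$ evaluated at }\tau=\tau_\delta,$$
for both vectors and both $\delta\in\{\delta_0,1/2\}$.

## 4. Discussion

The unknown constant of testing-based calibration can be replaced by boxes computed along the path. This answers the question left open in [14] and adds control of false positives at the minimax rate.

The result has limits. The scheme uses its own grid, and we do not claim the auxiliary inequality $\hat\lambda\le\lambda^*_\delta$ of [14]. Corollary 1 treats $\bar q_\delta$ as evaluated exactly, so the statement on polynomial computation refers to the level (1). As in [14], the sample size condition asks for $n\gtrsim s^2\log p$ in well-conditioned problems. We have not run numerical experiments, and the certificate (2) may be conservative in small samples. Sharper certificates and other smooth convex losses are natural next steps.

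## Appendix A. Proofs

We first prove three lemmas. They yield Theorem 1, which in turn yields Theorem 2. Proposition 1 uses Lemmas 2 and 3, and the lower bounds are proved separately.

Under Assumptions 1 and 2, put
$$\theta=\frac\gamma{2-\gamma}\in(0,1],\qquad\kappa=\frac{sc_{\max}}{c_{\min}^2},\qquad u=\frac\tau\theta .$$
Then $\tau\le u$, $\lambda^*=4u$ and $C^*\lambda^*=6mu$. Assumption 3 reads
$$\kappa u\le\theta/40,\quad\text{or equivalently}\quad\kappa u^2\le\tau/40.\tag{A.1}$$
We have $L^\circ(b)=L(b)+b^\top X^\top\varepsilon/n$ and $\nabla L^\circ(\beta^*)=0$. Since $|\mu''|\le1/(6\sqrt3)<1/10$ and $|X_{ij}|\le1$, Taylor's formula and the Cauchy–Schwarz inequality give, for all $b,b',v$,
$$\|\nabla L(b)-\nabla L(b')-H(b')(b-b')\|_\infty\le\|b-b'\|_X^2/20,\tag{A.2}$$
$$\|(H(b)-H(b'))v\|_\infty\le\|b-b'\|_X\|v\|_X/10.\tag{A.3}$$
Inequality (A.2) also holds for $L^\circ$. Both $L$ and $L^\circ$ are strictly convex on $\mathbb R^T$ when $X_T$ has full column rank.

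The first lemma is a fixed point form of the primal-dual witness construction [18]. The use of Brouwer's theorem follows [16].

**Lemma 1 (Localization).** Let $F$ be convex and continuously differentiable on $\mathbb R^p$. Let $\Gamma(b)=Ab+a$, where $A$ is symmetric and $A_{TT}$ is positive definite. For $\lambda,w>0$, put $P=\{b\in\mathbb R^T:\|\Gamma_T(b)\|_\infty\le\lambda+w\}$. Suppose that all $b\in P$ satisfy
$$\|\nabla F(b)-\Gamma(b)\|_\infty\le w\qquad\text{and}\qquad|\Gamma_j(b)|<\lambda-w\quad(j\notin T).$$
Then $F+\lambda\|\cdot\|_1$ has a minimizer in $P$, and all its minimizers lie in $\mathbb R^T$. The minimizer is unique if $F$ is strictly convex on $\mathbb R^T$.

*Proof.* The set $P$ is non-empty, compact and convex. For $b\in P$, let $\Psi(b)$ minimize
$$v^\top Av/2+(\nabla F(b)-Ab)^\top v+\lambda\|v\|_1$$
over $v\in\mathbb R^T$. By strong convexity, $\Psi$ is well defined and continuous. The gradient of the smooth part is $\Gamma(v)+\nabla F(b)-\Gamma(b)$, so the KKT conditions give $\Psi(b)\in P$. Brouwer's theorem provides a fixed point $b$.

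This point satisfies $\nabla_TF(b)\in-\lambda\,\partial\|b_T\|_1$ and $|\nabla_jF(b)|<\lambda$ for $j\notin T$. By convexity, for every $v\in\mathbb R^p$,
$$F(v)+\lambda\|v\|_1-F(b)-\lambda\|b\|_1\ge\nabla F(b)^\top v+\lambda\|v\|_1\ge\sum_{j\notin T}(\lambda-|\nabla_jF(b)|)|v_j| .$$
All claims follow. ∎

**Lemma 2 (Design inequalities).** Under Assumptions 1 and 2, $\kappa\ge4s/c_{\min}\ge16$, and every $v\in\mathbb R^S$ satisfies
$$\|(Hv)_{S^c}\|_\infty\le(1-\gamma)\|(Hv)_S\|_\infty,\qquad\|v\|_\infty\le m\|Hv\|_\infty,$$
$$\|v\|_X\le\sqrt\kappa\,\|Hv\|_\infty,\qquad\|Xv\|_\infty\le\kappa\|Hv\|_\infty/4 .$$

*Proof.* Since $\mu'\le1/4$, we have $c_{\min}\le c_{\max}/4$ and $c_{\min}\le1/4$. This gives the bounds on $\kappa$. The first two inequalities follow from $v_S=H_{SS}^{-1}(Hv)_S$. The same identity gives $\|v\|_2\le\sqrt s\|Hv\|_\infty/c_{\min}$. Now use $\|v\|_X^2\le c_{\max}\|v\|_2^2$ and $\|Xv\|_\infty\le\|v\|_1\le\sqrt s\|v\|_2$. ∎

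**Lemma 3 (Solutions near $\beta^*$).** Let Assumptions 1 and 2 hold, and let $F(b)=L^\circ(b)-\zeta^\top b$. Suppose that
$$\|\zeta\|_\infty+\kappa(\lambda+w)^2/20\le w<\theta\lambda .$$
Then $F+\lambda\|\cdot\|_1$ has a unique minimizer $b$. It lies in $\mathbb R^S$ and satisfies $\|H(b-\beta^*)\|_\infty\le\lambda+w$.

*Proof.* Apply Lemma 1 with $T=S$ and $\Gamma(b)=H(b-\beta^*)$. By Lemma 2, $\|\Gamma(b)\|_\infty\le\lambda+w$ on $P$, so (A.2) and Lemma 2 give the first hypothesis. The second holds because $w<\theta\lambda$ is equivalent to $(1-\gamma)(\lambda+w)<\lambda-w$. ∎

### Proof of Theorem 1

Step 1 proves (a), and Steps 2–5 prove (b). We write $\hat\beta=\hat\beta_\lambda$.

**Step 1: Validity.** Let $T$ be the final set for a certified $\lambda$, and let $b\in P_T$. Then
$$\|\hat H_{TT}(b-\hat\beta)_T\|_\infty=\|G_T(b)-G_T(\hat\beta)\|_\infty\le2\lambda+\omega,$$
so (2) gives $\|b-\hat\beta\|_X^2\le2\tau$. By (A.2), $\|\nabla L^\circ(b)-G(b)\|_\infty\le\nu+0.1\tau\le\omega$. The stopping rule gives $|G_j(b)|<\lambda-\omega$ for $j\notin T$. Lemma 1 with $F=L^\circ$, $\Gamma=G$ and $w=\omega$ shows that $\beta^\circ_\lambda$ is unique and lies in $P_T$.

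**Step 2: Accuracy of the linearization.** From now on, $2.3u\le\lambda\le2.6u$. Hence $\lambda+\omega\le3.7u$, $2\lambda+\omega\le6.3u$ and $\omega<\theta\lambda$. By (A.1), $\kappa(3.7u)^2/20\le0.02\tau$. Lemma 3 with $\zeta=X^\top\varepsilon/n$ and $w=\omega$ yields
$$\hat\beta\in\mathbb R^S,\qquad\|H(\hat\beta-\beta^*)\|_\infty\le3.7u.\tag{A.4}$$
Lemma 2 and (A.1)–(A.3) then give
$$\|G(\beta^*)\|_\infty\le1.02\tau,\qquad\|(\hat H-H)v\|_\infty\le0.01\,\theta\,\|Hv\|_\infty\quad(v\in\mathbb R^S).\tag{A.5}$$
Moreover, $\|X(\hat\beta-\beta^*)\|_\infty\le3.7\kappa u/4\le0.024$. Since $\log\mu'$ is 1-Lipschitz, $\hat H\succeq0.97H$. In particular, $\hat H_{TT}$ is invertible for all $T\subset S$.

**Step 3: Large coordinates of $G$ lie in $S$.** Let $t\ge\lambda+\omega$, and let $b\in\mathbb R^S$ satisfy $\|G(b)\|_\infty\le t$. Put
$$e=G(b)-H(b-\beta^*)=G(\beta^*)+(\hat H-H)(b-\beta^*).$$
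By (A.5), $\|e\|_\infty\le1.02\tau+0.01\theta(t+\|e\|_\infty)$. Therefore
$$\|e\|_\infty\le1.04\tau+0.011\,\theta t,\qquad\|H(b-\beta^*)\|_\infty\le t+\|e\|_\infty.\tag{A.6}$$
For $j\notin S$, Lemma 2 gives
$$|G_j(b)|\le(1-\gamma)t+(2-\gamma)\|e\|_\infty\le t-0.989\,\gamma t+1.04(2-\gamma)\tau .$$
Since $\gamma t\ge2.3(2-\gamma)\tau+1.1\gamma\tau$, we obtain
$$|G_j(b)|\le t-1.23(2-\gamma)\tau-1.08\gamma\tau\le t-2.31\tau<t-2\omega\qquad(j\notin S).\tag{A.7}$$

**Step 4: The enlargement stays in $S$.** The initial set lies in $S$ by (A.4). Suppose that $T\subset S$ and that the index $j$ is added next. Choose $b\in P_T$ with $|G_j(b)|=\phi_j(T)$, and put $t=\max\{\lambda+\omega,\phi_j(T)\}$. Because $j$ is a maximizer, $\|G(b)\|_\infty\le t$. Because $\phi_j(T)\ge\lambda-\omega$, we have $|G_j(b)|\ge t-2\omega$. Hence $j\in S$ by (A.7).

**Step 5: The final set.** As $T\subset S$, the left side of (2) is at most $\kappa(6.3u)^2/0.97^2\le1.1\tau$. Thus $\lambda$ is certified.

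Let $b\in P_T$. The stopping rule gives $\|G(b)\|_\infty\le\lambda+\omega$, now over all $p$ coordinates. By (A.6) with $t=\lambda+\omega$, we get $\|H(b-\beta^*)\|_\infty\le4.8u$. By (A.5),
$$0.99\|H(b-\hat\beta)\|_\infty\le\|G(b)-G(\hat\beta)\|_\infty\le6.3u .$$
Lemma 2 turns both estimates into $\ell_\infty$-bounds. Since $\ell_\infty$-balls are boxes, these bounds extend from $P_T$ to $B_\lambda$:
$$\max_{b\in B_\lambda}\|b-\beta^*\|_\infty\le4.8mu=0.8C^*\lambda^*,\qquad r_\lambda\le6.4mu.\tag{A.8}$$
This proves (b). ∎

### Proof of Theorem 2

**Step 1: The oracle inequality.** Fix $\lambda\in\hat\Lambda$. If $\hat\lambda\le\lambda$, Theorem 1(a) gives $\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le r_{\hat\lambda}+D_\lambda\le J(\hat\lambda)+D_\lambda$. If $\hat\lambda>\lambda$, then $\operatorname{dist}(\hat\beta_{\hat\lambda},B_\lambda)\le J(\hat\lambda)$. Since $J(\hat\lambda)\le J(\lambda)$, in both cases
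$$\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le J(\lambda)+\max\Big\{D_\lambda,\ \max_{b\in B_\lambda}\|b-\beta^*\|_\infty\Big\}.\tag{A.9}$$
For $\lambda'\in\hat\Lambda$ with $\lambda'\le\lambda$, Theorem 1(a) also gives
$$\operatorname{dist}(\hat\beta_\lambda,B_{\lambda'})\le\|\hat\beta_\lambda-\beta^\circ_{\lambda'}\|_\infty\le r_\lambda+2D_\lambda.\tag{A.10}$$
Hence $J(\lambda)\le r_\lambda+2D_\lambda$. The last term in (A.9) is at most $2r_\lambda+D_\lambda$, and (a) follows.

**Step 2: The $\ell_\infty$-bound.** The grid starts below $2.3u$ and ends above $1$, and $u\le1/640$ by (A.1) and Lemma 2. Thus it contains some $\bar\lambda\in[2.3u,2.6u]$, which is certified by Theorem 1(b).

For $0<\lambda\le\bar\lambda$, (A.1) gives $\kappa(1.01\lambda)^2/20\le\theta\lambda/100$. Lemma 3 with $\zeta=0$ and $w=\theta\lambda/100$, together with (A.4), yields
$$\beta^\circ_\lambda\in\mathbb R^S,\qquad\|H(\beta^\circ_\lambda-\beta^*)\|_\infty\le2.7u,\qquad\|H(\hat\beta_{\bar\lambda}-\beta^\circ_\lambda)\|_\infty\le6.4u.\tag{A.11}$$
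By Lemma 2, (A.8) and the first inequality in (A.10), we have $D_{\bar\lambda}\le2.7mu$ and $J(\bar\lambda)\le6.4mu$. Now (A.9) bounds the error by $11.2mu\le1.9C^*\lambda^*$.

**Step 3: Large coefficients are selected.** Let $\lambda'\in\hat\Lambda$ with $\lambda'\le\bar\lambda$. By (A.11), Lemma 2, Theorem 1(a) and (A.1),
$$\|\hat\beta_{\bar\lambda}-\hat\beta_{\lambda'}\|_X\le6.4\sqrt\kappa\,u+\sqrt{2\tau}\le3\sqrt\tau .$$
So $\bar\lambda$ is accepted. By (A.8), the $j$th side of $B_{\bar\lambda}$ excludes $0$ whenever $|\beta^*_j|>0.8C^*\lambda^*$.

**Step 4: No index outside $S$ is selected.** Let $\lambda$ be accepted. Since $\beta^\circ_\lambda\in B_\lambda$, it suffices to show that $\beta^\circ_\lambda\in\mathbb R^S$. For $\lambda\le\bar\lambda$, this is (A.11).

For $\lambda>\bar\lambda$, Theorem 1(a), the acceptance test and (A.4) give
$$\|\beta^\circ_\lambda-\beta^*\|_X\le\sqrt{2\tau}+3\sqrt\tau+3.7\sqrt\kappa\,u\le6\sqrt\tau .$$
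By (A.2), the vector $R=\nabla L^\circ(\beta^\circ_\lambda)-H(\beta^\circ_\lambda-\beta^*)$ satisfies $\|R\|_\infty\le1.8\tau<\theta\lambda$. Consider the convex function
$$F(b)=(b-\beta^*)^\top H(b-\beta^*)/2+R^\top b .$$
It has the same gradient as $L^\circ$ at $\beta^\circ_\lambda$, so $\beta^\circ_\lambda$ minimizes $F+\lambda\|\cdot\|_1$. Lemma 1 applies with $T=S$, $\Gamma(b)=H(b-\beta^*)$ and $w=1.8\tau$, because $(1-\gamma)(\lambda+w)<\lambda-w$. Hence $\beta^\circ_\lambda\in\mathbb R^S$. ∎

### Proof of Proposition 1

Put $Z=n\nu$, $Q=nq_\delta$ and $\sigma^2=\max_j\operatorname{Var}(\varepsilon^\top x^j)$. We use the Berry–Esseen inequality [20] in the following form. If a sum of independent centered variables, each bounded by $h$, has standard deviation $\sigma_0>0$, then its probability of any interval differs from that of $N(0,\sigma_0^2)$ by at most $1.12h/\sigma_0$.

**Step 1: The pilot.** By (3), Lemma 3 applies at $\lambda_0$ with $\zeta=X^\top\varepsilon/n$ and $w=\theta\lambda_0/2$. With Lemma 2, it gives
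$$\|X(\hat\beta_{\lambda_0}-\beta^*)\|_\infty\le1.5\kappa\lambda_0/4\le\Delta:=0.00375 .$$
Suppose that $\|X(b-b')\|_\infty\le\Delta$. Since $\log\mu$ and $\log(1-\mu)$ are 1-Lipschitz, $\varepsilon^b_i$ lies between the two values of $e^\Delta\varepsilon^{b'}_i$. Both variables are centered. Bounding a convex function by its chord, one coordinate at a time, gives $\mathbb Ef(\varepsilon^b)\le\mathbb Ef(e^\Delta\varepsilon^{b'})$ for all convex $f$. Hence $\bar q_\delta(b)\le e^\Delta\bar q_\delta(b')$. Applying this in both directions yields
$$\bar q_\delta(\beta^*)\le\hat\tau\le1.008\,\bar q_\delta(\beta^*).\tag{A.12}$$
Also $\bar q_\delta(\beta^*)\ge q_\delta$, because $\Pr(\nu\ge q_\delta)\ge\delta$. It remains to bound $\bar q_\delta(\beta^*)$ from above.

**Step 2: Condition (3) forces a large variance.** Let $a=X\beta^*/\|\beta^*\|_1$ and $V=a^\top\varepsilon$. Then $|a_i|\le1$ and $|V|\le Z$, so $\Pr(|V|\le Q)\ge4/5$. Condition (3) gives $\kappa q_\delta\le1/400$. With Lemma 2,
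$$\sigma^2\ge\operatorname{Var}V\ge nc_{\min}/s\ge4n/\kappa\ge1600\,Q.\tag{A.13}$$
Since $a_i$ has the sign of $x_i^\top\beta^*$, we can write $a_i\varepsilon_i=|a_i|(\pi_i-U_i)$ with independent $U_i\sim\text{Bernoulli}(\pi_i)$ and $\pi_i\le1/2$. Split $V=V_1+V_2$, where $V_1$ sums over $I=\{i:|a_i|>2Q\}$. By independence, each of $V_1,V_2$ gives mass at least $4/5$ to some interval of length $2Q$.

If $V_2$ has standard deviation $\sigma_2>0$, the Berry–Esseen inequality gives $4/5\le3.04\,Q/\sigma_2$. Thus $\sigma_2\le4Q$, and $\Pr(|V_2|\le16Q)\ge15/16$.

For $V_1$, take an independent copy $U'$ of $U$, with corresponding sum $V_1'$. Then $\Pr(|V_1-V_1'|\le2Q)\ge16/25$. Given $U_I\ne U'_I$, this event has probability at most $1/2$, because swapping the first unequal pair moves the difference by more than $4Q$. Therefore $\Pr(U_I=U_I')\ge7/25$. As $0$ is a most likely value of $U_I$, also $\Pr(U_I=0)\ge7/25$.

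Since $(7/25)(15/16)>1/5$, the events $\{U_I=0\}$, $\{|V_2|\le16Q\}$ and $\{|V|\le Q\}$ have a common point. There, $V_1=\sum_{i\in I}|a_i|\pi_i\le17Q$. This sum bounds $\operatorname{Var}V_1$, so
$$0<\operatorname{Var}V\le17Q+16Q^2 .$$
With (A.13), we get $Q\ge98$ and $\sigma\ge390$.

**Step 3: The ratio $t=Q/\sigma$.** Let $\xi$ be standard normal. The Berry–Esseen inequality for a column of maximal variance, together with (A.13), gives
$$\Pr(|\xi|>t)\le\delta+1.12/\sigma,\qquad\sigma\ge1600\,t,\qquad Q\ge1600\,t^2 .$$
For $\delta\le1/5$, the first inequality implies $t\ge1.25$. For $\delta\le10^{-4}$, we then obtain successively $\sigma\ge2000$, $t\ge3.4$, $\sigma\ge5440$ and $t\ge3.6$.

**Step 4: The superquantile.** Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$, let $y'$ be an independent copy of the responses, and let $\mathcal A=\{\pm x^j:j\in[p]\}$. The Efron–Stein inequality, followed by symmetrization and contraction for the 2-Lipschitz map $z\mapsto z_+^2$ on $[-1,1]$ (see [1, Chapters 3 and 11]), gives for all $k\ge0$
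$$\operatorname{Var}(Z\mid\mathcal F_k)\le\mathbb E\max_{a\in\mathcal A}\sum_{i=1}^n\big(a_i(y_i-y_i')\big)_+^2\le\sigma^2+4\,\mathbb E\|X^\top(y-y')\|_\infty\le v^2,$$
where $v^2=\sigma^2+8\,\mathbb EZ$. Cantelli's inequality and $\Pr(Z\le Q)\ge4/5$ give $\mathbb EZ\le Q+v/2$. Hence $v\le2+\sqrt{\sigma^2+8Q+4}$.

The martingale $Z_k=\mathbb E(Z\mid\mathcal F_k)$ starts below $Q+v$, and its increments are bounded by $1$. Let $E$ be the event that it ever exceeds $Q+v$. At the first such time $k$, Cantelli's inequality gives $\Pr(Z>Q\mid\mathcal F_k)\ge1/2$. Thus $\Pr(E)\le2\delta$. At the same time,
$$\mathbb E\big[(Z-Q-v-1)_+\mid\mathcal F_k\big]\le\mathbb E\big[(Z-Z_k)_+\mid\mathcal F_k\big]\le v/2 .$$
Outside $E$, we have $Z\le Q+v$. Consequently, $\mathbb E(Z-Q-v-1)_+\le\delta v$, and
$$n\bar q_\delta(\beta^*)\le Q+2v+1\le Q+5+2\sqrt{Q^2/t^2+8Q+4}.$$
Since $Q\ge1600t^2$, the right side is at most $2.607Q$ for $t\ge1.25$, and at most $1.558Q$ for $t\ge3.6$. Inequality (A.12) completes the proof. ∎

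### Proof of Theorem 3

We compare one vector with a mixture over sparse supports, as in [3], on a design that makes both kinds of support irrepresentable. Constants in $O(\cdot)$ depend only on $M$ and $g$. Both $\tau$ and $n\tau^3=((\log p)^3/n)^{1/2}$ are arbitrarily small once $n_0$ is large.

**Step 1: Construction.** By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_p\in\{\pm1\}^n$ with $|z_j^\top z_k|\le3n\tau$ for $j\ne k$. Put
$$\eta^2=16/M,\qquad\alpha=1-2g,\qquad\varsigma^2=1-\alpha^2\eta^2\ge7/8,\qquad d=\lfloor M/(128g)\rfloor\ge M/(256g),$$
and
$$x^{1},x^2=\tfrac12\big(\eta z_1\pm\sqrt{1-\eta^2}\,z_2\big),\qquad x^j=\tfrac12(\alpha\eta z_1+\varsigma z_j)\quad(j\ge3).\tag{A.14}$$
Let $b^0$ have entries $d\alpha\tau/2$ on $\{1,2\}$ and zeros elsewhere. For $K\subset\{3,\dots,p\}$ with $|K|=d$, let $b^K$ have entries $\tau$ on $K$ and zeros elsewhere. Then
$$h^K:=X(b^K-b^0)=\frac{\varsigma\tau}2\sum_{j\in K}z_j,\qquad b^0_1\ge2\rho,\qquad b_1^K=0 .$$

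**Step 2: The vectors lie in $\mathcal B(M,g)$.** All linear predictors are $O(\tau)$. The Hessians therefore equal $\Sigma/16+O(\tau)$ entrywise, where $\Sigma$ has unit diagonal and
$$\Sigma_{12}=2\eta^2-1,\qquad\Sigma_{1j}=\Sigma_{2j}=\alpha\eta^2,\qquad\Sigma_{jk}=\alpha^2\eta^2\qquad(j,k\ge3,\ j\ne k).$$
We first compute $m$ and $\gamma$ for $\Sigma/16$.

For $S=\{1,2\}$, the matrix $\Sigma_{SS}^{-1}$ has positive entries and row sums $1/(2\eta^2)$. Hence $m=M/2$ and $\gamma=1-\alpha=2g$.

For $S=K$, we have $\Sigma_{KK}=\varsigma^2I+\alpha^2\eta^2\mathbf 1\mathbf 1^\top$. The Sherman–Morrison formula gives $m\le32/\varsigma^2\le M/2$. Since $d\eta^2\le1/(8g)$,
$$1-\gamma=\frac{d\alpha\eta^2}{\varsigma^2+d\alpha^2\eta^2}\le\frac1{\alpha+7g}=\frac1{1+5g}\le1-2g .$$

These computations involve only submatrices of order at most $d+1$, from a finite list that depends only on $M$ and $g$. By continuity, for small $\tau$ the true Hessians satisfy $c_{\min}>0$, $m\le M$, $\gamma\ge g$ and $\kappa=O(1)$. Then (A.1) holds as well.

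**Step 3: The hypotheses cannot be distinguished.** Let $R_K$ be the likelihood ratio of $b^K$ to $b^0$, and write $\mu_i^K=\mu(x_i^\top b^K)$ and $\mu_i^0=\mu(x_i^\top b^0)$. Then
$$\mathbb E_{b^0}R_KR_{K'}=\prod_{i=1}^n\Big(1+\frac{(\mu_i^K-\mu_i^0)(\mu_i^{K'}-\mu_i^0)}{\mu_i^0(1-\mu_i^0)}\Big).$$
Since $\mu'(t)=1/4+O(t^2)$, each fraction equals $h_i^Kh_i^{K'}/4+O(\tau^4)$. The product is therefore at most $p^{|K\cap K'|/16}e^{O(n\tau^3)}$.

For independent uniform $K,K'$, we have $\Pr(|K\cap K'|\ge k)\le\binom dk(d/(p-2))^k$. The $\chi^2$-divergence of the uniform mixture from the law under $b^0$ is thus at most
$$e^{O(n\tau^3)}\Big(1+\frac{dp^{1/16}}{p-2}\Big)^d-1 .$$
For large $n_0$, this is below $4/9$, so the total variation distance is at most $1/3$. Every test then errs with probability at least $1/3$ under $b^0$ or under some $b^K$. The tests based on $\{\check\beta_1\ge\rho\}$ and $\{1\in\check S\}$ give the two claims. ∎

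### Proof of Proposition 2

Use the design (A.14) with $p=3$, $\alpha=0$, $\varsigma=1$, a small $\eta>0$, and orthogonal sign vectors $z_1,z_2,z_3$, where $n$ is a multiple of $4$. Put
$$b^0=(0,0,1)^\top/\sqrt n,\qquad b^1=(\eta^{-3},\eta^{-3},1)^\top/\sqrt n,\qquad\delta_0=\tfrac18e^{-\eta^{-4}/4}.$$
For fixed $\eta$ and $n\to\infty$, the pair $(m,\gamma)$ tends to $(16,1)$ at $b^0$ and to $(8\eta^{-2},1)$ at $b^1$. Assumptions 1–3 eventually hold at both vectors.

At $(b^0,\delta_0)$ and at $(b^1,1/2)$, the limit of $\sqrt n\,C^*\lambda^*$ is at most an absolute constant times $\eta^{-2}$. Choose $\eta$ small and then $n$ large, so that $AC^*\lambda^*<\eta^{-3}/(2\sqrt n)$ in both cases.

If the estimator existed, the event $E=\{\check\beta_1>\eta^{-3}/(2\sqrt n)\}$ would satisfy $\Pr_{b^1}(E)\ge1/2$ and $\Pr_{b^0}(E)\le\delta_0$. By data processing, the Kullback–Leibler divergence of the law under $b^1$ from the law under $b^0$ would be at least
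$$\tfrac12\log(1/\delta_0)-\log2>\eta^{-4}/8 .$$
But $\mu'\le1/4$ bounds this divergence by $\|X(b^1-b^0)\|_2^2/8=\eta^{-4}/8$, a contradiction. ∎
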